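\documentclass{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}
\newtheorem{question}{Open Question}
\newtheorem{proposition}{Proposition}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\hW}{\widehat{W}}

\title{Exact FPT computation of generalized and fractional hypertree width
for hypergraphs of bounded degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an algorithm that takes a number $k$ and a hypergraph $H$ in which every vertex
belongs to at most $\Delta$ hyperedges. It constructs a tree decomposition of $H$ of
generalized hypertree width at most $k$ or correctly reports that there is none.
The algorithm is \emph{FPT} in $k$ and $\Delta$, and the rank of $H$ is not restricted.
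We prove the same for fractional hypertree width.
The known exact FPT algorithms need the rank as a third parameter. For bounded degree and
unbounded rank, only XP algorithms and approximations were available.
The main ingredient is a structural theorem. For fixed $k$ and $\Delta$, some optimal
decomposition meets each of the arbitrarily large bags of a balanced approximate decomposition
in only polylogarithmically many ways at the nodes that matter for dynamic programming,
and the candidates for these intersections can be listed in advance.

\emph{Keywords: FPT algorithms, exact algorithms, generalized hypertree width,
fractional hypertree width, bounded degree.}
\end{abstract}

\section{Introduction}

Generalized hypertree width (\textsc{ghw}) and fractional hypertree width (\textsc{fhw})
measure a bag of a tree decomposition by the number of hyperedges needed to cover it.
Given a decomposition of small width, conjunctive queries and constraint satisfaction problems
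can be solved efficiently, however large their hyperedges are \cite{GLS,GM}.
The width appears in the exponent of the evaluation time, so it matters whether the
decomposition is optimal or only approximately so.

Deciding whether \textsc{ghw} or \textsc{fhw} is at most $k$ is \textsc{np}-hard already for
$k=2$. For several restricted classes, among them the hypergraphs of bounded degree, there are
\textsc{xp} algorithms, that is, polynomial algorithms whose exponent grows with $k$
\cite{FGP,GLPR}. Razgon \cite{Razgon} initiated the search for fixed-parameter tractable
(\textsc{fpt}) algorithms, whose exponent is an absolute constant. He obtained constant ratio
\textsc{fpt} approximations for hypergraphs of bounded rank and set two further goals.
The first is to compute the widths \emph{exactly}. The second is to handle
\emph{unbounded rank}, with bounded degree suggested as a special case to start from.

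So far these goals have been reached separately.
Lanzinger, Razgon and Unterberger \cite{LRU}, building on \cite{BP}, gave exact algorithms for
both widths that are \textsc{fpt} in $k$, the rank and the max-degree together.
Kenig \cite{Kenig} made the approximation of \textsc{fhw} for bounded rank much faster.
For unbounded rank, Lanzinger and Razgon \cite{LR} gave an \textsc{fpt} algorithm producing
\textsc{ghw} $O(k^3)$ when the pairwise intersections of hyperedges are bounded.
Korchemna et al.\ \cite{KLSSX} gave polynomial time approximations, producing width
$O(k\log k)$ when the degree is bounded.
The exact algorithms of \cite{LRU} are confined to inputs of bounded treewidth, because width
$k$ and rank $r$ give bags of size at most $kr$. Hypertree width parameters were introduced to
deal with inputs that are not of this kind.

In this paper we reach both goals at once for hypergraphs of bounded degree.

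\begin{theorem}\label{main}
There are a computable function $f$ and deterministic algorithms for the following tasks.
The input is a hypergraph $H$ with $n$ vertices, max-degree at most $\Delta$ and arbitrary rank,
and a number $k\geq 1$.
\begin{enumerate}
\item For an integer $k$, return a tree decomposition of $H$ of \textsc{ghw} at most $k$ or
correctly report that $ghw(H)>k$.
\item For a rational $k$, return a tree decomposition of $H$ of \textsc{fhw} at most $k$ or
correctly report that $fhw(H)>k$.
\end{enumerate}
The runtime is $f(\lceil k\rceil,\Delta)$ times a polynomial in the input size whose degree is
an absolute constant.
\end{theorem}

This removes the rank from the parameters in \cite{LRU} and turns the \textsc{xp} bounds of
\cite{FGP,GLPR} for bounded degree into \textsc{fpt} bounds.
Our function $f$ grows very fast, and we do not try to optimize it.

The inputs of Theorem \ref{main} need not have bounded treewidth, even in the incidence graph.
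A grid with one more hyperedge containing all its vertices has degree $5$ and \textsc{ghw} $1$.
Also, the edge cover number is not submodular, whereas submodularity underlies the recent
\textsc{fpt} algorithm for the branch-width of connectivity functions \cite{KO}.
We follow the plan of Bodlaender and Kloks \cite{BK}, which is dynamic programming over an
approximate decomposition. There are two obstacles to this plan.

The first is that a bag $W$ of the approximate decomposition is large. A set covered by $k$
hyperedges can meet $W$ in $n^{\Omega(k)}$ ways. In \cite{LR} such intersections are replaced by
a few supersets, at the price of a larger width. We show that no loss is necessary. We put an
optimal decomposition into a normal form in which the relevant intersections with $W$ come from
a short list. The reason is that a separator between two given hyperedges, if it contains nothing
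superfluous, can touch either of them in only boundedly many ways. For separators of bounded
\emph{size} in graphs, statements of this kind follow from the theory of important separators
\cite{Marx}. Our separators have unbounded size, and we use a different argument.

The second obstacle is that the cost of a bag is not the sum of the costs of its parts on the
two sides of $W$, since both sides can help to cover vertices of $W$. For bounded rank and
degree, \cite{LRU} controls this interaction by looking at a bounded neighbourhood of $W$ inside
the bag. We prove a counterpart for unbounded rank. Any path of the decomposition splits into
boundedly many subpaths, on each of which the part in $W$ can be covered in one fixed way.
On such a subpath the costs add up, and the typical sequences of \cite{BK} apply.

Section 2 fixes the notation and introduces closed sets. Section 3 presents the algorithm and
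proves the first part of Theorem \ref{main}. Section 4 deduces the second part.
Section 5 lists open questions.

\section{Preliminaries}

Throughout, $H$ is a hypergraph with vertex set $V$, where $|V|=n\geq 2$. Its set of hyperedges
is $E(H)$. Hyperedges are non-empty, and every vertex lies in at least one and at most $\Delta$
of them. Two vertices are \emph{adjacent} if a hyperedge contains both. Paths and components
refer to this adjacency, and the vertices of a path are distinct.
For $U\subseteq V$, $N(U)$ is the set of vertices outside $U$ with a neighbour in $U$.
The hypergraph $H[U]$ has vertex set $U$ and the non-empty sets $e\cap U$ as hyperedges, and
$H\setminus U=H[V\setminus U]$.

A \emph{tree decomposition} $(T,B)$ of $H$ assigns a bag $B_t\subseteq V$ to each node $t$ of a
tree $T$. Each hyperedge must be contained in a bag, and the nodes in whose bags a given vertex
appears must form a subtree. We usually say just `decomposition'. A \emph{decomposition of a set}
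$U$ is a decomposition of $H[U]$.
The number $\rho(U)$ is the least number of hyperedges whose union contains $U$.
The number $\rho^*(U)$ is the least total weight of a non-negative weighting of the hyperedges
that gives each vertex of $U$ weight at least $1$.
The \textsc{ghw} of $(T,B)$ is $\max_t\rho(B_t)$ and its \textsc{fhw} is $\max_t\rho^*(B_t)$.
The minima over all decompositions are $ghw(H)$ and $fhw(H)$.

A \emph{rooted subtree} of a rooted tree is a subtree containing the root. A rooted tree is
\emph{binary} if each node has at most two children. In a rooted decomposition, $V_t$ is the union
of the bags of $t$ and its descendants. A rooted decomposition can be made binary by
\emph{splitting} nodes: replace a node by a downward path of nodes with the same bag and
distribute its children along the path.

The following facts are standard.

\begin{proposition}\label{standard}
Let $(T,B)$ be a decomposition of $H$ and let $f$ be a subset of a hyperedge.
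\begin{enumerate}
\item Let $tt'$ be an edge of $T$ and $S=B_t\cap B_{t'}$. The vertices outside $S$ that appear on
the side of $t$ form a union of components of $H\setminus S$.
\item If every vertex of $f$ appears in a subtree of $T$, then a bag of this subtree contains $f$.
\item The set $B_t\cap f$ can only grow as $t$ moves towards a node whose bag contains $f$.
Hence along any path of $T$ it is first non-decreasing and then non-increasing.
\end{enumerate}
\end{proposition}

An \emph{extension} of a sequence is obtained by replacing each entry by one or more copies of it.
For integer sequences $s$ and $b$, we write $s\preceq b$ if they have extensions of equal length
such that the first is entrywise at most the second. We use three known results.

\begin{proposition}[Typical sequences, {\cite[Section 3]{BK}}]\label{typical}
For each non-empty sequence $s$ over $\{0,\dots,K\}$ there is a sequence $b$ over $\{0,\dots,K\}$
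of length at most $2K+1$ with $s\preceq b$ and $b\preceq s$.
\end{proposition}

\begin{proposition}[\cite{BH}]\label{balance}
Given a tree with $m\geq2$ nodes, one can compute in polynomial time a rooted binary tree
decomposition of it with depth $O(\log m)$ and bags of size at most $6$.
\end{proposition}

\begin{proposition}[{\cite[Theorem 1.1]{KLSSX}}]\label{approx}
Given $H$ and $\omega\geq 2$, one can in polynomial time either conclude that $fhw(H)>\omega$ or
compute a decomposition of \textsc{fhw} $O(\mu\,\omega\log\omega)$. Here $\mu\leq\Delta$ is the
degeneracy of the incidence graph of $H$.
\end{proposition}

To treat both widths together, we fix positive integers $K$ and $d$.

\begin{definition}
A \emph{cover} of $U\subseteq V$ is a multiset of at most $K$ hyperedges of $H$ such that each
vertex of $U$ lies in at least $d$ of its members. A set is \emph{coverable} if it has a cover.
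A decomposition is \emph{feasible} if all its bags are coverable.
\end{definition}

For $d=1$, feasible means having \textsc{ghw} at most $K$.
A quantity is \emph{bounded} if it is at most a computable function of $K$ and $\Delta$, and
\textsc{fpt} refers to these two parameters.
A set has at most $\Delta^K$ inclusion-minimal covers. They can be listed by repeatedly choosing
an insufficiently covered vertex and branching on the hyperedges that contain it. The same
branching tests whether a multiset can be completed to a cover by a given number of further
hyperedges.

A \emph{cell} is a non-empty intersection of one or more hyperedges. Each vertex lies in at most
$2^\Delta$ cells. A cell is the intersection of all hyperedges that contain it, so a strictly
decreasing sequence of cells has at most $\Delta$ members.
The \textsc{xp} algorithms of \cite{FGP,GLPR} express bags as unions of few cells. We obtain such
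bags from a closure operation, which has the advantage of being compatible with intersections.

\begin{definition}
A set $U\subseteq V$ \emph{forces} a cell $h$ if $U\cap h$ is not contained in a union of at most
$K$ hyperedges none of which contains $h$. A set is \emph{closed} if it contains every cell that
it forces.
\end{definition}

If $U$ forces $h$, then so does every superset of $U$. Therefore intersections of closed sets are
closed. Both $\emptyset$ and $V$ are closed. The smallest closed superset $\cl(U)$ of $U$ is
obtained by repeatedly adding forced cells. By branching as above, it can be computed in
\textsc{fpt} time. Put
\[p=K^\Delta,\qquad L=\Delta\cdot\Delta!\,(K+1)^\Delta+1.\]

\begin{lemma}\label{closed}
\begin{enumerate}
\item If $S$ is closed and $D$ is a union of components of $H\setminus S$, then $S\cup D$ is closed.
\item The sets $U$ and $\cl(U)$ have the same covers.
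\item A closed coverable set is a union of at most $p$ cells.
\item A strictly increasing sequence of closed coverable sets has at most $L$ members.
\item If $H$ has a feasible decomposition, then it has one with closed bags.
\end{enumerate}
\end{lemma}

{\bf Proof.}
(1) Let $S\cup D$ force $h$. If $h$ meets $D$, then $h\subseteq S\cup D$. Otherwise $S$ forces $h$,
so $h\subseteq S$.

(2) Let $Y$ be a cover of $U$ and let $U$ force $h$. The members of $Y$ that do not contain $h$
miss some $v\in U\cap h$. So at least $d$ members of $Y$ contain $h$, and $Y$ is a cover of
$U\cup h$. Repeat this until the closure is reached.

(3) Let $S$ be such a set. Start with at most $K$ hyperedges whose union contains $S$.
In one round, treat each current cell $h\not\subseteq S$ as follows. Since $S$ does not force $h$,
the set $S\cap h$ is contained in the union of at most $K$ cells that are proper subsets of $h$.
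Replace $h$ by these cells. After $\Delta-1$ rounds there are at most $K^\Delta$ cells. Those not
contained in $S$ have no proper subcells, so they are disjoint from $S$ and can be dropped.

(4) Suppose that $S_0\subsetneq\dots\subsetneq S_L$ are closed and coverable. Choose
$v_i\in S_i\setminus S_{i-1}$ and let $I_i$ be the set of hyperedges containing $v_i$.
The sets $I_i$ are distinct, because $\{v_i\}$ forces $\bigcap I_i$.
More than $\Delta!(K+1)^\Delta$ of them have the same size. By the Sunflower Lemma \cite{ER},
some $K+2$ of them have all their pairwise intersections equal to one set $I$.
A hyperedge outside $I$ contains at most one of the corresponding $K+2$ vertices.
As $S_L$ is coverable, $I\neq\emptyset$. Let $v_j$ be the last of these vertices. The other $K+1$
lie in $S_{j-1}$ and force the cell $\bigcap I$. This cell contains $v_j$, a contradiction.

(5) Suppose that a bag $B_t$ forces a cell $h\not\subseteq B_t$. By Proposition \ref{standard}(3),
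all the bags on a path from $t$ to a bag containing $h$ force $h$. Add $h$ to all of them.
The result is a decomposition, and it is feasible by (2). Repeat as long as possible.
$\blacksquare$

\section{Computation of generalized hypertree width}

In this section we show that a feasible decomposition, if there is one, can be found in
\textsc{fpt} time. We allow an arbitrary $d$, as this is needed in Section 4.
The first subsection describes the dynamic programming. It assumes that we are given an
approximate decomposition together with lists of possible intersections with its bags.
The second subsection constructs these lists, using a theorem on separators that is proved in
the third. The fourth subsection puts the parts together.

\subsection{The framework}

\begin{definition}
Let $(G,W)$ be a rooted binary decomposition of $H$. For a node $x$, let $X_x$ be the bag of its
parent ($X_x=\emptyset$ for the root), and let $\hW_x=W_x\cup X_x$.
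A \emph{guide} consists of $(G,W)$ and the following data for each node $x$:
\begin{itemize}
\item a set $Z_x\subseteq E(H)$ with $W_x\subseteq\bigcup Z_x$;
\item a family $\mathcal U_x$ of sets, each of which is the intersection of $\hW_x$ with a closed set.
\end{itemize}
A rooted decomposition $(T,B)$ of $H$ is \emph{tame at $x$} if it has a rooted subtree $T_x$ such
that every vertex of $\hW_x$ appears in $T_x$ and $B_t\cap\hW_x\in\mathcal U_x$ for every
$t\in T_x$.
\end{definition}

\begin{theorem}\label{framework}
There is an algorithm that is given $H$, $K$, $d$ and a guide with $|Z_x|\leq z$ and
$|\mathcal U_x|\leq q$ for all $x$, and returns a feasible decomposition of $H$ or `NO'.
If it returns `NO', then no feasible decomposition is tame at all nodes of the guide.
Its runtime is $(\alpha q)^\alpha(n+|V(G)|)^{O(1)}$, where $\alpha$ is a computable function of
$K$, $\Delta$ and $z$.
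\end{theorem}

We start with the lemma that makes the costs additive.

\begin{lemma}\label{stable}
There is a computable $\nu=\nu(K,\Delta,z)$ for which the following holds.
Let $(T,B)$ be a feasible decomposition of $H$, and let $X\subseteq\bigcup Z$ for a set $Z$ of at
most $z$ hyperedges. Let $\pi$ be a path of $T$ on which every set $B_t\cap X$ is the intersection
of $X$ with a closed set. Then $\pi$ can be cut into at most $\nu$ subpaths, each having a set $U$
and a minimal cover $Y$ of $U$ such that, for every node $t$ of the subpath, $B_t\cap X=U$ and $Y$
is contained in a cover of $B_t$.
\end{lemma}

{\bf Proof.}
Let $f$ be a subset of a hyperedge. By Proposition \ref{standard}(3) and Lemma \ref{closed}(2,4),
the set $\cl(B_t\cap f)$ changes at most $2L$ times along $\pi$. To \emph{cut for $f$} means to cut
at these changes.

First cut for $f=e\cap X$ for every $e\in Z$. For these sets the assumption on $\pi$ gives
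$B_t\cap f=\cl(B_t\cap f)\cap f$. So $B_t\cap X$ is now a constant set $U$ on each subpath.

Next perform rounds $j=0,\dots,L$. At the start of round $j$, each subpath carries a set $E_j$ of
hyperedges, where $E_0=Z$. Cut the subpath for every member of $E_j$. By Lemma \ref{closed}(2), on
each resulting subpath the family $\mathcal Y_j$ of all covers of $B_t\cap\bigcup E_j$ does not
depend on $t$. Let this subpath carry the set $E_{j+1}$ consisting of $E_j$ and all the hyperedges
used by minimal members of $\mathcal Y_j$. Since $|E_{j+1}|\leq|E_j|+K\Delta^K$, the final number
of subpaths is at most a computable function of $K$, $\Delta$ and $z$.

Consider a final subpath and a node $t$ on it. The $L+1$ sets $\cl(B_t\cap\bigcup E_j)$,
$0\leq j\leq L$, are closed, coverable and nested. Two consecutive ones coincide, so
$\mathcal Y_j=\mathcal Y_{j+1}$ for some $j<L$. Let $Y_0$ be a member of $\mathcal Y_j$ of the
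smallest size.

Now let $t$ be any node of the subpath. A cover of $B_t$ contains a minimal member $Y'$ of
$\mathcal Y_j$. Replace $Y'$ by $Y_0$ in this cover. The size does not increase. The vertices of
$B_t$ in $\bigcup E_{j+1}$ are covered, because $Y_0\in\mathcal Y_{j+1}$. The other vertices of
$B_t$ lie in no member of $Y'$, so they remain covered. Thus $Y_0$ is contained in a cover of
$B_t$. Take for $Y$ a minimal cover of $U$ contained in $Y_0$.
$\blacksquare$

For a node $x$ of the guide, let $R_x$ be the set of vertices that appear in the subtree of $G$ at
$x$ but not in $X_x$. Put $A_x=R_x\cup X_x$. The following statements are immediate from the
definition of a decomposition.
\begin{itemize}
\item Each hyperedge that meets $R_x$ is contained in $A_x$.
\item $A_x$ is the disjoint union of $\hW_x$ and the sets $R_y$ for the children $y$ of $x$.
\item If $y$ is not in the subtree of $G$ at $x$, then $\hW_y\cap R_x=\emptyset$.
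\end{itemize}
Let $\widehat Z_x$ be the union of $Z_x$ and the corresponding set of the parent of $x$, if any.

We next describe what the rest of a decomposition demands of its part inside $A_x$.
A \emph{stretching} of a rooted tree replaces each node by a downward path of one or more copies
of it, with its children attached to the lowest copy. When a decomposition is stretched, the
copies inherit the bag.

\begin{definition}
A \emph{frame} for $x$ is a rooted binary tree $\Sigma$ in which each node $\sigma$ has a label
$(U_\sigma,Y_\sigma,b_\sigma)$. Here $U_\sigma\subseteq X_x$, $Y_\sigma$ is a minimal cover of
$U_\sigma$, and $b_\sigma\in\{0,\dots,K\}$.

A \emph{solution} for $\Sigma$ is a feasible rooted binary decomposition of $A_x$ with a rooted
subtree, the \emph{trunk}, that is a stretching of $\Sigma$. For each copy $t$ of $\sigma$ we
require that $B_t\cap X_x=U_\sigma$ and that $Y_\sigma$ can be completed to a cover of $B_t$ by at
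most $b_\sigma$ further hyperedges.
\end{definition}

\begin{lemma}\label{search}
There is a procedure $Solve(\Sigma,\mathcal P)$, where $\Sigma$ is a frame for $x$ and
$\mathcal P$ is a list of pairs of subsets of $A_x$, that returns either nothing or a solution for
$\Sigma$ with $O((n+|\Sigma|)^2)$ nodes. It returns a solution whenever some solution has
$(V_t,B_t)\in\mathcal P$ for all its nodes $t$. Its runtime is a bounded factor times a polynomial
in $n+|\Sigma|+|\mathcal P|$.
\end{lemma}

{\bf Proof.}
An \emph{item} is a triple $(I,B,\sigma)$, where $(I,B)\in\mathcal P$, $B$ is coverable, and
$\sigma$ is a node of $\Sigma$ or the symbol $\bot$. If $\sigma\neq\bot$, then $B$ must meet the two
requirements on the bag of a copy of $\sigma$. The item can be \emph{derived} from zero, one or
two previously derived items $(I_i,B_i,\sigma_i)$ if the following conditions hold.
\begin{enumerate}
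\item $I=B\cup\bigcup_i I_i$ and $I_i\cap B\subseteq B_i$ for each $i$. If there are two items,
then $I_1\cap I_2\subseteq B$.
\item Each hyperedge of $H[A_x]$ contained in $I$ is contained in $B$ or in some $I_i$.
\item If $\sigma=\bot$, then all $\sigma_i$ are $\bot$. Otherwise the list of those $\sigma_i$ that
are not $\bot$ consists either of $\sigma$ alone or of exactly the children of $\sigma$.
\end{enumerate}
The first condition is the local form of the connectedness of the occurrences of a vertex.
The second is the local form of the containment of hyperedges in bags. The third says that the
nodes not marked $\bot$ form a stretching of $\Sigma$. Thus the derivation trees of items
$(A_x,B,\mbox{root of }\Sigma)$ are exactly the solutions with all pairs $(V_t,B_t)$ in
$\mathcal P$. We compute all derivable items by exhaustively applying the rule.

For each item, remember the items from which it was first derived, omitting any with
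$\sigma_i=\bot$ and $I_i\subseteq B$. The omission does not violate the conditions. Unfold these
records into a solution. A leaf marked $\bot$ has a vertex that appears in no other bag, so there
are at most $n+|\Sigma|$ leaves. On a path from the root to a leaf the items are distinct, the sets
$I$ and $I\setminus B$ can only shrink, and $\sigma$ can only descend or become $\bot$.
So such a path has $O(n+|\Sigma|)$ nodes.
$\blacksquare$

A \emph{state} of a node $t$ of a rooted binary decomposition is a pair $(I,B_t)$, where $I$ is the
union of $B_t$ and the sets $V_s$ for some (possibly none or all) of the children $s$ of $t$.
A node has at most four states. For $R\subseteq V$, the pair $(I\cap R,B_t\cap R)$ is called an
\emph{$R$-state} of $t$.

Algorithm \ref{alg} computes a list $\mathcal L_x$ of $R_x$-states for each $x$. In it,
$\beta=2z\nu(2K+1)$. A missing child is treated as having the list $\{(\emptyset,\emptyset)\}$.

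\begin{algorithm}
\caption{Computing a feasible decomposition from a guide}\label{alg}
\begin{algorithmic}
\For{each node $x$ of $G$, bottom up, with children $x_1,x_2$}
\State $\mathcal R\leftarrow\{(I_1\cup I_2,B_1\cup B_2): (I_1,B_1)\in\mathcal L_{x_1},\ (I_2,B_2)\in\mathcal L_{x_2}\}$
\State $\mathcal P\leftarrow\emptyset$ and $\mathcal L_x\leftarrow\{(\emptyset,\emptyset)\}$
\For{all $(I,B)\in\mathcal R$, $U\in\mathcal U_x$ and $Z'\subseteq\widehat Z_x$}
\State Add $(I\cup U\cup(\hW_x\cap\bigcup Z'),\ B\cup U)$ to $\mathcal P$. \Comment{type 1}
\EndFor
\For{all $(I,B),(I',B')\in\mathcal R$}
\State $U\leftarrow N(I\setminus B')\cap\hW_x$
\State Add $(I\cup U,\ B\cup U)$ to $\mathcal P$. \Comment{type 2}
\EndFor
\For{each frame $\Sigma$ with $|\Sigma|\leq\beta$ and all $U_\sigma\in\{U\cap X_x:U\in\mathcal U_x\}$}
\State If $Solve(\Sigma,\mathcal P)$ returns a solution, add all its $R_x$-states to $\mathcal L_x$.
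\EndFor
\EndFor
\State Return a solution found at the root of $G$, or `NO' if none was found.
\end{algorithmic}
\end{algorithm}

To prove correctness, we replace the part of a decomposition inside $R_x$ by a computed solution.
The next definition records what such a replacement preserves.

\begin{definition}
Let $(T,B)$ and $(T',B')$ be rooted binary decompositions in which all vertices of a set $J$
appear. We say that $(T',B')$ \emph{follows} $(T,B)$ on $J$ if $T'$ has a rooted subtree $T^*$ from
which the rooted tree $T$ is obtained by contracting edges, and the contraction map $\varphi$
satisfies $B'_t\cap J=B_{\varphi(t)}\cap J$ for all $t\in T^*$.

An \emph{$x$-variant} of a decomposition $(T,B)$ of $H$ is a feasible rooted binary decomposition
of $H$ that follows $(T,B)$ on $V\setminus R_x$ in such a way that all bags outside $T^*$ are
subsets of $A_x$.
\end{definition}

If $(T',B')$ follows $(T,B)$ on $J$, then each $J$-state of a node $t\in T^*$ is a $J$-state of
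$\varphi(t)$. Indeed, a subtree hanging off $T^*$ has no vertices of $J$ other than those in the bag
to which it is attached. Also, the part of $T^*$ at or below a child of $t$ is mapped onto whole
subtrees at children of $\varphi(t)$, possibly together with $\varphi(t)$ itself.
Variants have the following properties.
\begin{itemize}
\item[(V1)] An $x$-variant of an $x$-variant is an $x$-variant, as we can compose the contractions.
If $y$ is a child of $x$, then a $y$-variant is an $x$-variant.
\item[(V2)] Passing to an $x$-variant preserves tameness at each $y$ outside the subtree of $G$ at
$x$. The witness is $\varphi^{-1}(T_y)$.
\item[(V3)] If $y$ is the sibling of $x$, then passing to an $x$-variant creates no new $R_y$-state
except possibly $(\emptyset,\emptyset)$. This is because $R_y\cap A_x=\emptyset$.
\end{itemize}

\begin{lemma}\label{exchange}
Let $(T,B)$ be a feasible rooted binary decomposition of $H$ that is tame at $x$ and at all
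descendants of $x$. Then Algorithm \ref{alg} finds at least one solution at $x$, and $(T,B)$ has an
$x$-variant all of whose $R_x$-states are in $\mathcal L_x$.
\end{lemma}

{\bf Proof.}
We use induction from the leaves of $G$. Apply the induction assumption to the children of $x$, one
after the other. By (V1)--(V3), we may assume that $(T,B)$ is tame at $x$ and that, for each child
$y$ of $x$, all its $R_y$-states are in $\mathcal L_y$. We drop the subscript $x$ from $R_x$, $X_x$,
$A_x$ and $\hW_x$. With $R^\circ=A\setminus\hW$, we have
\[(V_t\cap R^\circ,B_t\cap R^\circ)\in\mathcal R\quad\mbox{for every }t\in T.\]

\emph{Two frames.}
For each $e$ in the set $Z$ of the parent of $x$, choose a node of $T_x$ whose bag contains
$e\cap X$. This is possible by Proposition \ref{standard}(2). Let $T_0$ be the smallest rooted
subtree containing the chosen nodes. (If $x$ is the root of $G$, then $T_0$ is a single node.)
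Every vertex of $X$ appears in $T_0$. Split $T_0$ into at most $2z$ downward paths, in each of which
all nodes but the lowest have exactly one child in $T_0$. Cut these paths by Lemma \ref{stable}.

For $t\in T_0$, let $U_t$ and $Y_t$ be the set and the cover belonging to its subpath. Choose a
cover $Y_t^+\supseteq Y_t$ of $B_t$. Let $s_t$ be the number of members of the multiset difference
$Y_t^+\setminus Y_t$ that meet $R$. The labels $(U_t,Y_t,s_t)$ make $T_0$ a frame $\Sigma_0$.

On each subpath, replace the sequence $s$ of the numbers $s_t$ by a sequence $b$ given by
Proposition \ref{typical}, keeping the first two entries of the label. This gives a frame $\Sigma$
with at most $\beta$ nodes, and the algorithm considers it.

A solution for either frame can be stretched into a solution for the other. Indeed, consider a
part of a trunk that is labelled by an extension of $s$. Any two extensions of $s$ have a common
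extension, and $s\preceq b$. So, after stretching, the labels of this part are entrywise at most an
extension of $b$, and we can relabel it by that extension. The converse uses $b\preceq s$.
Stretching creates no new pairs $(V_t,B_t)$ and no new states.

\emph{The algorithm finds a solution for $\Sigma$.}
Intersect all bags of $(T,B)$ with $A$. The result is a solution for $\Sigma_0$ with trunk $T_0$,
because $Y_t$ and the $s_t$ hyperedges counted above form a cover of $B_t\cap A$.

We now trim this solution. For $t\notin T_x$ with parent $t'$, put
$C_t=(V_t\setminus B_{t'})\cap A$. Since all of $\hW$ appears in $T_x$, we have
$C_t\subseteq R^\circ$ and $N(C_t)\cap\hW\subseteq B_t\cap B_{t'}$. Delete from the bag of $t$ all
vertices of $\hW$ outside $N(C_t)$. The occurrences of each vertex stay connected, as $C_t$ shrinks
when $t$ descends. Let $f$ be a hyperedge of $H[A]$, and let $t$ be the highest node whose bag
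contained $f$ before the trimming. If $t\notin T_x$, then $f$ meets $C_t$, so
$f\cap\hW\subseteq N(C_t)$. Hence $f$ is still contained in the bag of $t$, and we still have a
solution.

In this solution, the pair of each node outside $T_x$ is in $\mathcal P$ as a pair of type 2.
The pair of a node $t\in T_x$ is of type 1. To see this, take $U=B_t\cap\hW$, and let $Z'$ consist of
the members of $\widehat Z_x$ that meet $V_t\setminus B_t$; these are contained in $V_t$.
By stretching and Lemma \ref{search}, the algorithm finds some solution for $\Sigma$. Stretch it
into a solution $(T'',B'')$ for $\Sigma_0$. All $R$-states of $(T'',B'')$ are in $\mathcal L_x$.

\emph{Gluing.}
For each $t\in T_0$, add $B_t\setminus R$ to the bag of every copy of $t$ in $T''$. Take each subtree
of $T$ that hangs off $T_0$ at $t$, delete $R$ from its bags, and attach it to a copy of $t$.

The result is a decomposition of $H$. A hyperedge meeting $R$ lies in a bag of $(T'',B'')$, and any
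other hyperedge lies in some set $B_t\setminus R$. The occurrences of a vertex of $R$ come from
$(T'',B'')$, and those of a vertex outside $A$ come from $(T,B)$. A vertex of $X$ has a connected set
of occurrences from each of the two, and these sets meet on the trunk.

The result is also feasible. Only the bag of a copy $u$ of some $t\in T_0$ needs checking. In
$Y_t^+$, replace the $s_t$ hyperedges counted above by at most $s_t$ hyperedges that complete $Y_t$
to a cover of $B''_u$. The removed hyperedges are contained in $A$, so $B_t\setminus A$ remains
covered. Since $B_t\cap X\subseteq B''_u$, we obtain a cover of the whole bag.

Finally, make the tree binary by splitting nodes. The trunk and the attached subtrees witness that
the result is an $x$-variant of $(T,B)$. The result also follows $(T'',B'')$ on $R$, and the attached
subtrees contain no vertices of $R$. So all its $R$-states are in $\mathcal L_x$.
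$\blacksquare$

{\bf Proof of Theorem \ref{framework}.}
At the root of $G$ we have $A_x=V$, so any solution found there is a feasible decomposition of $H$.
Splitting nodes preserves tameness. Hence, if a feasible decomposition tame at all nodes exists,
Lemma \ref{exchange} shows that the answer is not `NO'.

The number of frames considered at a node is at most $(\alpha' q)^{\alpha'}$ for a computable
function $\alpha'$ of $K$, $\Delta$ and $z$. Each frame contributes $O((n+\beta)^2)$ states,
regardless of the size of $\mathcal P$. So all the lists $\mathcal L_x$ obey one bound
$\lambda=O((\alpha' q)^{\alpha'}(n+\beta)^2)$, and $|\mathcal P|\leq 4^zq\lambda^2+\lambda^4$.
The runtime now follows from Lemma \ref{search}.
$\blacksquare$

\subsection{Guide computation}

The lists of the guide come from the following theorem, which is proved in the next subsection.
Informally, $\Omega$ is the part of one side of a separator $S$ that is attached to the hyperedges
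of $Z$. The theorem says that this part can meet a hyperedge $e$ lying on the other side in only a
few ways.

\begin{theorem}\label{traces}
Given $Z\subseteq E(H)$ and $e\in E(H)$, one can compute a family $\mathcal T(Z,e)$ of subsets of
$e$ that includes $\emptyset$ and $e$ and has the following property.
Let $S$ be closed and coverable, and let $D$ be a union of components of $H\setminus S$ with
$D\cap e=\emptyset$. Then there is a closed set $\Omega\subseteq S\cup D$ such that
\begin{enumerate}
\item every member of $Z$ contained in $S\cup D$ is contained in $\Omega$;
\item $N(\Omega\cap D)\subseteq\Omega$;
\item $\Omega\cap e\in\mathcal T(Z,e)$.
\end{enumerate}
For a bounded $c$, the family has at most $c(|Z|+1)^L$ members and is computed in time
$c(|Z|+1)^Ln^{O(1)}$.
\end{theorem}

Let $(G,W)$ be a rooted binary decomposition of $H$, with sets $Z_x\subseteq E(H)$ such that
$W_x\subseteq\bigcup Z_x$. Let $Z_x^+$ be the union of the sets $Z_y$ over $x$ and all its
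ancestors. Define $\mathcal U_x$ to consist of those sets
\[U=\hW_x\cap\bigcup_{e\in\widehat Z_x}U_e,\qquad U_e\in\mathcal T(Z_x^+,e),\]
that satisfy $U=\cl(U)\cap\hW_x$. These data form a guide.

\begin{theorem}\label{tame}
If $H$ has a feasible decomposition, then it has a feasible decomposition that is tame at every
node of this guide.
\end{theorem}

{\bf Proof.}
We build the decomposition by recursion down $G$. The construction need not be efficient.

A \emph{task} is a triple $(x,Q,C)$, where $x$ is a node of $G$, $Q$ is closed, and
$C\subseteq R_x$ is a union of components of $H\setminus Q$. We require that $Q\cup C$ has a feasible
rooted decomposition with closed bags and root bag $Q$. A \emph{candidate} for the task is such a
decomposition together with a rooted subtree, its \emph{core}, such that every member of $Z_x$ that
meets $C$ is contained in a core bag. Candidates exist, as the core may be the whole tree.
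The \emph{weight} of a candidate is the sum of the sizes of its core bags.

To perform a task, choose a candidate of minimum weight. For a core node $t$, let $C_t$ be the set
of vertices outside $B_t$ that appear in the subtrees hanging off the core at $t$. All vertices of
$Q$ and of $C\cap W_x$ appear in the core, so $C_t\subseteq C\setminus W_x$. Also,
$N(C_t)\subseteq B_t$. Hence $C_t$ is the disjoint union of the sets $C_t\cap R_y$ over the children
$y$ of $x$, and each of these sets is a union of components of $H\setminus B_t$.

The triple $(y,B_t,C_t\cap R_y)$ is again a task. Indeed, take $t$ with its hanging subtrees and
intersect the bags with $B_t\cup(C_t\cap R_y)$, which is closed by Lemma \ref{closed}(1).
Perform all these tasks. Replace the subtrees hanging at $t$ by their outputs, identifying the roots
of the outputs with $t$. The result is the \emph{output} of $(x,Q,C)$. It is a candidate with the
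same core as before, so it still has minimum weight.

By Lemma \ref{closed}(5), the root of $G$ with $Q=\emptyset$ and $C=V$ is a task. Let $(T,B)$ be its
output. Let $T_x$ be the union of the cores of all tasks performed for $x$ and its ancestors. This is
a rooted subtree. By induction down $G$, each vertex of $R_x$ either appears in the core of a task
for a proper ancestor of $x$ or lies in the set $C$ of a task for $x$. In the latter case, if the
vertex is in $W_x$, it appears in the core of that task. It follows, again by induction, that every
vertex of $\hW_x$ appears in $T_x$.

\begin{claim}
For every $t\in T_x$ and every $e\in E(H)$, we have $B_t\cap e\in\mathcal T(Z_x^+,e)$.
\end{claim}

{\bf Proof.}
We may assume that $e\not\subseteq B_t$ and that $t$ is not the root, whose bag is empty.
Let $t'$ be the neighbour of $t$ in the direction of the bags containing $e$. Put
$S=B_t\cap B_{t'}$, and let $D$ be the set of vertices outside $S$ that appear on the side of $t$.
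Then $S$ is closed and coverable, and $D\cap e=\emptyset$. Let $\Omega$ be given by Theorem
\ref{traces} for $Z=Z_x^+$. It suffices to prove that $B_t\subseteq\Omega$, since then
\[B_t\cap e\subseteq\Omega\cap e\subseteq S\cap e\subseteq B_t\cap e.\]

Let $\tau_0,\dots,\tau_j$ be the nested tasks leading from the initial task to the first task whose
core contains $t$. They are tasks for $x$ or its ancestors. The node $t$ is not the root of the output
of $\tau_j$, so the edge $tt'$ belongs to the outputs of all these tasks. We show by induction on $i$
that all core bags of $\tau_i$ on the side of $t$ are contained in $\Omega$. The case $i=j$ then gives
$B_t\subseteq\Omega$.

Let $\tau_i=(y,Q,C)$, and let $T^-$ be the part of its output on the side of $t$. Replace $T^-$ by two
copies of it, each joined to $t'$ through its copy of $t$. (A similar doubling is used for lean
decompositions in \cite{BD}.) In the first copy, intersect the bags with $\Omega$. In the second,
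intersect them with $S\cup(D\setminus\Omega)$. By the second property of $\Omega$, the set
$D\setminus\Omega$ is a union of components of $H\setminus S$. So all the new bags are closed.

We still have a decomposition of $Q\cup C$. A hyperedge of $H[Q\cup C]$ contained in a bag of $T^-$
survives in the first copy if it meets $\Omega\cap D$, and in the second copy otherwise. A vertex of
$D$ that appeared in $T^-$ now appears in exactly one copy. The occurrences of a vertex of $S$ are
connected through $t'$.

Represent the core nodes in $T^-$ by their first copies, and do the same for the root if it is in
$T^-$. In that case $Q\subseteq\Omega$, because $Q$ is empty if $i=0$ and is a core bag of
$\tau_{i-1}$ on the side of $t$ otherwise. So the root bag is still $Q$. A member of $Z_y$ contained in
a core bag of $T^-$ is contained in $\Omega$, by the first property of $\Omega$. Thus we have a new
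candidate for $\tau_i$, and its core bags are subsets of the old ones. By minimality of the weight,
none of them has lost a vertex. This completes the induction.
$\square$

Apply the claim to all $e\in\widehat Z_x$. As $B_t$ is closed, we obtain
$B_t\cap\hW_x\in\mathcal U_x$ for all $t\in T_x$.
$\blacksquare$

\subsection{Proof of Theorem \ref{traces}}

We need a procedure for approximate separation. It is a version for cells of the threshold rounding
of Korchemna et al.\ \cite{KLSSX}, and we include the short proof.

\begin{lemma}\label{sep}
There is a polynomial time procedure $Sep$ whose input consists of sets $Q,A\subseteq I\subseteq V$,
a cell $h$, and a family $\mathcal G$ of cells. Call a subset of $I\setminus A$ a \emph{cut} if it
meets every path of $H[I]$ from $Q$ to $h$, including one-vertex paths.
The procedure either fails or returns a cut and at most $2^{\Delta+1}p$ members of $\mathcal G$ whose
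union contains it. It does not fail if some cut is contained in the union of at most $p$ members of
$\mathcal G$.
\end{lemma}

{\bf Proof.}
We look for weights $w_g\geq0$, $g\in\mathcal G$, of total at most $p$. Give $v\in I$ the length
$\ell(v)=\sum_{g\ni v}w_g$ if $v\notin A$, and $\ell(v)=0$ if $v\in A$. Require every path of $H[I]$
from $Q$ to $h$ to have length at least $1$. This linear program can be solved in polynomial time,
with shortest paths as a separation oracle. It is feasible under the condition of the lemma. If it is
infeasible, we fail.

Let $\dist(v)$ be the least length of a path from $Q$ to $v$, counting both ends. We ignore
unreachable vertices. For $\theta\in(0,1]$, let
\[S_\theta=\{v:\dist(v)-\ell(v)<\theta\leq\dist(v)\}.\]
This set avoids $A$. It contains the first vertex with $\dist(v)\geq\theta$ on any path from $Q$ to
$h$, so it is a cut.

Assign each $v$ with $\ell(v)>0$ to a heaviest cell $g\in\mathcal G$ containing it. Then
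$\ell(v)\leq2^\Delta w_g$. Two vertices $u,v$ assigned to $g$ are equal or adjacent, so
\[\dist(v)-(\dist(u)-\ell(u))\leq\ell(u)+\ell(v)\leq2^{\Delta+1}w_g.\]
Hence, for a uniformly random $\theta$, the set $S_\theta$ contains a vertex assigned to $g$ with
probability at most $2^{\Delta+1}w_g$. For some $\theta$, at most $2^{\Delta+1}p$ cells are used.
There are $O(n)$ different sets $S_\theta$, and we try them all.
$\blacksquare$

\begin{definition}
Let $a$ and $h$ be cells. An \emph{$(a,h)$-configuration} is a triple $(S,C,P)$ of the following
form. The set $S$ is closed and coverable. The set $C$ is a component of $H\setminus S$ disjoint from
$h$. The path $P$ leads from a vertex of $a$ to a vertex of $h$, and consists of a non-empty part in
$C$ followed by a non-empty \emph{tail} of at most $2K$ vertices in $S$.
\end{definition}

The next lemma locates the tail without knowing the configuration. The idea is to grow a set from
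$a$ until $Sep$ can no longer cut it off from $h$, and then to start again from each cell of the last
cut. Each time $P$ gets past such a cut before reaching its tail, $S$ must meet the set just grown.
Since $S$ is coverable, this cannot happen often.

\begin{lemma}\label{onestep}
Given cells $a$ and $h$, one can compute in \textsc{fpt} time a family $\mathcal M(a,h)$ of boundedly
many cells with the following property. For each $(a,h)$-configuration $(S,C,P)$ with
$h\not\subseteq S$, some $g\in\mathcal M(a,h)$ meets the tail of $P$, is disjoint from $C$, and does
not contain $h$.
\end{lemma}

{\bf Proof.}
A \emph{stage} is a triple $(g,Q,F)$, where $g$ is a cell, $\emptyset\neq Q\subseteq g$, and
$F\subseteq V\setminus Q$. We construct a tree of stages with root $(a,a,V\setminus a)$.

To process $(g,Q,F)$, we call $Sep$ with $I=Q\cup F$, with the family $\mathcal G$ of all cells that
contain neither $g$ nor $h$, and with varying $A$. If it fails for $A=\emptyset$, the stage has no
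children. Otherwise start from $A=\emptyset$. As long as some $w\in I\setminus A$ belongs to $Q$ or
has a neighbour in $A$, and $Sep$ succeeds for $A\cup\{w\}$, add $w$ to $A$.

Let $S'$ be the cut returned for the final $A$, and let $\mathcal G'$ be the cells returned with it.
Let $F'$ be the set of vertices connected to $h$ in $H[I\setminus S']$. Each vertex of $A$ is connected
to $Q$ inside $A$. Therefore
\begin{equation}\label{apart}
F'\subseteq F,\mbox{ and no hyperedge meets both $A$ and $F'$.}
\end{equation}
For each $g'\in\mathcal G'$, the stage gets the two children
\[(g\cap g',\ Q\cap S'\cap g',\ F')\qquad\mbox{and}\qquad(g',\ F\cap S'\cap g',\ F'),\]
except that a triple with an empty second entry is omitted. We call these children of the
\emph{first} and the \emph{second kind}. A step to a child of the first kind strictly shrinks the cell,
so there are at most $\Delta-1$ such steps in a row.

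Construct the tree to depth $m=4K\Delta+1$, and let $\mathcal M(a,h)$ consist of the cells of all its
stages. The bounds on size and time are clear.

Suppose that the required property fails for $(S,C,P)$. Call a stage $(g,Q,F)$ \emph{active} if $P$
has a vertex $u\in Q$ such that all later vertices of $P$ lie in $F$. We call $u$ the \emph{entry}
of the stage. The root is active, its entry being the last vertex of $P$ in $a$.

\begin{claim}
An active stage of depth less than $m$ has an active child. If the entry of this child is in $C$, then
$S$ meets the final set $A$ of the stage.
\end{claim}

{\bf Proof.}
Let the stage be $(g,Q,F)$, with entry $u$. We first note that $g$ meets $C$. This is clear for the
root. Any other cell of a stage does not contain $h$. Moreover, $u\in g$ lies in $C$ or in the tail.
So $g$ meets $C$, as otherwise it would have the required property.

It follows that $g\subseteq C\cup S$, and so $S$ meets every path from $Q$ to $h$. By Lemma
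\ref{closed}(3), $S$ is a union of at most $p$ cells. They are all in $\mathcal G$, since $S$ contains
neither $g$ nor $h$. Hence $Sep$ succeeds for every $A$ disjoint from $S$, in particular for
$A=\emptyset$.

The part of $P$ starting at $u$ meets $S'$. Let $u'$ be its last vertex in $S'$. All later vertices
are in $F'$. So the stage has an active child with entry $u'$. It is of the first kind if $u'=u$, and
of the second kind otherwise.

Suppose that $u'\in C$. Let $w$ be the first vertex of this part of $P$ that is outside the final $A$.
It comes no later than $u'$, so $w\in C$. It belongs to $Q$ or has a neighbour in $A$, so $Sep$ fails
for $A\cup\{w\}$. Thus $S$ meets $A\cup\{w\}$, and hence $S$ meets $A$.
$\square$

The claim gives a branch of active stages $(g_i,Q_i,F_i)$, $0\leq i\leq m$. For $i<m$, let $A_i$ be the
final set of stage $i$. For each $i<m$, either the entry of stage $i+1$ is in the tail or $S$ meets
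$A_i$.

The entry moves forward along $P$ at each step of the second kind. So a vertex is the entry of at most
$\Delta$ stages, and the first alternative occurs at most $2K\Delta$ times.

For the second alternative, suppose that a hyperedge $f$ meets $A_i$ and $A_j$, where $i<j$.
By (\ref{apart}), $f$ is disjoint from $F_{i+1}$. A step of the second kind between stages $i+1$ and
$j$ would give $A_j\subseteq Q_j\cup F_j\subseteq F_{i+1}$. So all these steps are of the first kind,
and $j\leq i+\Delta$. Thus a hyperedge meets at most $\Delta+1\leq2\Delta$ of the sets $A_i$. As $S$ is
contained in the union of at most $K$ hyperedges, the second alternative occurs at most $2K\Delta$
times. Altogether $m\leq4K\Delta$, a contradiction.
$\blacksquare$

\begin{lemma}\label{iterate}
Given cells $a$ and $h$, one can compute in \textsc{fpt} time a family $\mathcal M^*(a,h)$ of boundedly
many cells with the following property. For each $(a,h)$-configuration $(S,C,P)$, some member of
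$\mathcal M^*(a,h)$ is contained in $S$ and meets the tail of $P$.
\end{lemma}

{\bf Proof.}
Start with $\{h\}$ and perform $2K\Delta$ rounds. In each round, for every cell $h'$ present at its
start and every $g\in\mathcal M(a,h')$, add $g$ and, if it is non-empty, $g\cap h'$.

Consider a configuration. If $h\subseteq S$, then $h$ is as required. Otherwise take $g$ from Lemma
\ref{onestep}. If $g$ contains the last vertex of $P$, then $(S,C,P)$ is an $(a,g\cap h)$-configuration
and $g\cap h\subsetneq h$. If it does not, truncate $P$ at a tail vertex in $g$. This gives an
$(a,g)$-configuration with a shorter tail. Now repeat the argument. The tail is shortened at most
$2K-1$ times, and the cell shrinks at most $\Delta-1$ times in a row. So within $2K\Delta$ steps we
reach a cell that is contained in $S$ and meets the original tail.
$\blacksquare$

{\bf Proof of Theorem \ref{traces}.}
Put $\mathcal M=Z\cup\{e\}\cup\bigcup_{a\in Z}\mathcal M^*(a,e)$ and
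\[\mathcal T(Z,e)=\Big\{\,e\cap\cl\Big(\bigcup\mathcal N\Big):\ \mathcal N\subseteq\mathcal M,\ |\mathcal N|\leq L\Big\}.\]
This family includes $\emptyset$ and $e$, and the bounds on size and time hold.

Let $S$ and $D$ be as in the theorem. Let $S_0\subseteq S$ be the closure of the union of all members
of $\mathcal M$ that are contained in $S$. Add these members one at a time, skipping those that do not
enlarge the closure. By Lemma \ref{closed}(4), at most $L$ of them are used. Hence
$S_0\cap e\in\mathcal T(Z,e)$.

Let $D^*$ be the union of the components in $D$ that meet a member of $Z$. Let $J$ be the union of the
components of $H[S\setminus S_0]$ that meet $N(D^*)$. Define
\[\Omega=D^*\cup S_0\cup J.\]
We have $N(D^*)\subseteq S_0\cup J$, which is the second property. A member of $Z$ that meets $D$ is
contained in $D^*\cup N(D^*)$, and one that is contained in $S$ is contained in $S_0$. This gives the
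first property.

To see that $\Omega$ is closed, let it force a cell $h$. If $h$ meets $D^*$, then
$h\subseteq D^*\cup N(D^*)\subseteq\Omega$. Otherwise $S$ forces $h$, so $h\subseteq S$. If now $h$ meets
$J$, then $h\setminus S_0\subseteq J$. If it does not, then $S_0$ forces $h$ and $h\subseteq S_0$.

For the third property it suffices to show that $J\cap e=\emptyset$, since then
$\Omega\cap e=S_0\cap e$. Suppose otherwise, and take a shortest path in $H[J]$ from $N(D^*)$ to $e$.
A hyperedge contains at most two of its vertices, so it has at most $2K$ vertices. Its first vertex
has a neighbour in a component $C\subseteq D^*$, and $C$ meets some $a\in Z$. Prefixing a path in $C$
that starts in $a$, we obtain an $(a,e)$-configuration whose tail lies in $J$. By Lemma \ref{iterate},
a member of $\mathcal M$ contained in $S$ meets $J$. But this member is contained in $S_0$, which is
disjoint from $J$.
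$\blacksquare$

\subsection{GHW computation}

\begin{theorem}\label{feasible}
Given a hypergraph $H$ of max-degree at most $\Delta$ and positive integers $K$ and $d$, one can find a
feasible decomposition of $H$, or correctly report that there is none, in time
$f(K,\Delta)\,n^{O(1)}$ for a computable function $f$.
\end{theorem}

{\bf Proof.}
Apply Proposition \ref{approx} with $\omega=K+1$. A feasible decomposition has \textsc{fhw} at most
$K$, so if we learn that $fhw(H)>\omega$, then there is none. Otherwise we get a decomposition of
bounded \textsc{fhw}. By contracting redundant nodes, we may assume that it has at most $n$ nodes.
For each bag, compute an optimal fractional edge cover and keep the hyperedges of weight at least
$1/\Delta$. There are boundedly many of them, and their union contains the bag.

If this decomposition has more than one node, apply Proposition \ref{balance} to its tree, and replace
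each resulting set of at most six nodes by the union of their bags. In either case we obtain a rooted
binary decomposition $(G,W)$ of $H$ of polynomial size and depth $O(\log n)$, with sets $Z_x$ whose
size is at most a bounded number $z$.

Form the guide of Section 3.2. Since $|Z_x^+|=O(z\log n)$, Theorem \ref{traces} gives
$|\mathcal U_x|\leq(c\log n)^c$ for a bounded $c$. Run the algorithm of Theorem \ref{framework}.
By Theorem \ref{tame}, it answers `NO' only if there is no feasible decomposition.

The total runtime is $(c'\log n)^{c'}n^{O(1)}$ for a bounded $c'$. This is an \textsc{fpt} bound,
because $\ln n\leq c'n^{1/c'}$.
$\blacksquare$

Taking $K=k$ and $d=1$ proves the first part of Theorem \ref{main}.

\section{Computation of fractional hypertree width}

For bounded degree, fractional edge covers of bounded weight are covers in our sense for a suitable
$d$. The bound on the support used below is due to F\"uredi \cite{Furedi}, and was applied to
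\textsc{fhw} in \cite{FGP,GLPR}.

\begin{lemma}\label{fractional}
Let $k\geq1$ be rational. Put $m=\lfloor k\Delta\rfloor$, $d=(m!)!$ and $K=\lfloor kd\rfloor$.
Then a set $U\subseteq V$ is coverable if and only if $\rho^*(U)\leq k$. In this case $\rho^*(U)$ is a
multiple of $1/d$.
\end{lemma}

{\bf Proof.}
Dividing the multiplicities in a cover by $d$ gives a fractional edge cover of weight at most $k$.

Conversely, let $\rho^*(U)\leq k$, where $U\neq\emptyset$. Let $\gamma$ be an optimal extreme point of
the linear program defining $\rho^*(U)$. Let $w:U\to\mathbb R_{\geq0}$ be an optimal solution of the dual
program. By complementary slackness, $\sum_{v\in e\cap U}w(v)=1$ whenever $\gamma(e)>0$. So the number
$s$ of such hyperedges satisfies
\[s\leq\Delta\sum_{v\in U}w(v)=\Delta\rho^*(U),\]
and thus $s\leq m$. The non-zero values of $\gamma$ are the unique solution of an $s\times s$ system
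with coefficients in $\{0,1\}$ and right-hand sides $1$. Its determinant has absolute value at most
$m!$, so it divides $d$. Hence $d\gamma$ is integral. It is a cover of $U$ of size $d\rho^*(U)\leq K$.
$\blacksquare$

{\bf Proof of the second part of Theorem \ref{main}.}
Choose $K$ and $d$ as in Lemma \ref{fractional}. The feasible decompositions are then exactly those of
\textsc{fhw} at most $k$. Since $K$ is at most a computable function of $\lceil k\rceil$ and $\Delta$,
Theorem \ref{feasible} applies with the required runtime.
$\blacksquare$

The widths themselves, with optimal decompositions, can be computed in time \textsc{fpt} in the width
and $\Delta$. For \textsc{ghw}, try $k=1,2,\dots$ in turn. For \textsc{fhw}, first find the least
integer $k$ with $fhw(H)\leq k$. Then try the multiples of $1/d$ between $1$ and $k$, with $d$ as in
Lemma \ref{fractional}.

\section{Conclusion}

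We have shown that \textsc{ghw} and \textsc{fhw} can be computed exactly in time \textsc{fpt} in the
width and the max-degree, for any rank. We close with two questions.

The first concerns ordinary hypertree width \cite{GLS}. Its special condition depends on the root of the
decomposition. In the proof of Theorem \ref{tame}, the second copy of $T^-$ can be turned upside down,
and this need not preserve the condition. So our argument does not apply to this parameter.

\begin{question}
Is testing whether the hypertree width of $H$ is at most $k$ \textsc{fpt} in $k$ and the max-degree
of $H$?
\end{question}

The second concerns the runtime. For treewidth, typical sequences lead to an algorithm whose dependence
on $k$ is exponential in a polynomial. Our dependence is much worse, largely because of the repeated
cutting in Lemma \ref{stable}.

\begin{question}
For each fixed $\Delta$, can $ghw(H)\leq k$ be tested in time $2^{k^{O(1)}}n^{O(1)}$ on hypergraphs of
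max-degree at most $\Delta$?
\end{question}

\end{document}
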